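# Sampling Algorithms: The Monte Carlo and Heisenberg Rates Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy randomized and quantum sampling algorithms can gain over deterministic ones, for an arbitrary function $f:A^n\to B$ with values in a metric space. If $q$ randomized queries approximate $f$ to within $\epsilon$, then $\mathrm{poly}(q)$ deterministic queries approximate it to within $O(\epsilon\sqrt q)$ on every input. For $q$ quantum queries, the deterministic error is $O(\epsilon q)$. Both factors are optimal. For real-valued functions and root mean square error, the optimal constant in the first is $\pi/2$.

These theorems extend the polynomial relations of Nisan and of Beals et al. from Boolean functions to approximation. They imply that every function that is hard to approximate deterministically requires $\Omega(\epsilon^{-2}\log(1/\delta))$ expected randomized queries at failure probability $\delta$, and $\Omega(1/\epsilon)$ quantum queries. No symmetry or other structure is assumed.

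## 1 Introduction

A sampling algorithm estimates a function of a large input after reading only a few entries. The standard example is the mean of $n$ bits. With $q$ random queries its error is about $1/\sqrt q$, the *Monte Carlo rate*. With $q$ quantum queries the error is about $1/q$, the *Heisenberg rate*. A deterministic algorithm learns almost nothing before reading a constant fraction of the input.

No such gap exists for total Boolean functions. Their block sensitivity and their deterministic, randomized and quantum query complexities are polynomially related [Nis91, BBC+01]. Bar-Yossef, Kumar and Sivakumar [BKS01], who developed the complexity theory of sampling for general functions, observed that the classical relations fail for approximation. They proved lower bounds at the Monte Carlo rate for symmetric functions such as the mean and the median. They asked for tight bounds without symmetry, for expected-cost bounds that depend on the confidence, and whether Boolean measures such as certificate complexity have useful analogues.

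In this paper we determine by how much the polynomial relations fail. Among all functions on a product domain, the mean is the worst case, up to a constant factor in accuracy.

**Main contributions.** Let $f:A^n\to B$ be any function into a metric space. Each hypothesis below yields a deterministic algorithm that is accurate on every input. All constants are absolute.

| Hypothesis at accuracy $\epsilon$ | Deterministic error | Deterministic queries |
|---|---|---|
| $q$ expected randomized queries, failure probability $\delta$ | $O\big(\epsilon+\epsilon\sqrt{q/\ln(1/\delta)}\big)$ | $O(q^{7/2})$ |
| $q$ quantum queries | $O(\epsilon q)$ | $O(q^6)$ |
| block sensitivity $b\ge1$ | $O(\epsilon b\log(b+1))$ | $2b^3$ |

The first two error bounds are optimal, and the third is optimal up to the logarithm. We do not claim that the exponents in the last column are optimal. The results are proved in Sections 3 and 4, in a form that covers every notion of approximation in [BKS01].

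For real-valued functions we also find the constant. Root mean square error $\sigma$ with $q$ queries implies deterministic error $(\pi/2+o(1))\sigma\sqrt q$ with $\mathrm{poly}(q)$ queries, and $\pi/2$ cannot be lowered.

**Lower bounds.** Let $D_\Delta(f)$ be the deterministic query complexity at accuracy $\Delta$. For every $f$, and every $\Delta$ larger than a constant multiple of $\epsilon$, the expected randomized and the quantum query complexities satisfy

$$R^e_{\epsilon,\delta}(f)=\Omega\Big(\min\Big\{\frac{\Delta^2}{\epsilon^2}\ln\frac1\delta,\ D_\Delta(f)^{2/7}\Big\}\Big),\qquad Q_\epsilon(f)=\Omega\Big(\min\Big\{\frac\Delta\epsilon,\ D_\Delta(f)^{1/6}\Big\}\Big).$$

Thus a coarse deterministic lower bound is enough to obtain the bounds previously known for the mean [CEG95, NW99]. Furthermore, randomized algorithms whose cost grows like $\epsilon^{-1.99}$, and quantum algorithms whose cost grows like $\epsilon^{-0.99}$, can be made deterministic at polynomial cost with no loss of accuracy. These applications appear in Section 5.

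Section 6 proves the optimality claims. Section 7 discusses earlier work, and Section 8 lists open problems.

## 2 Preliminaries

Throughout, $A$ is a finite set and $f$ is defined on all of $A^n$. Implied constants never depend on $n$, $A$, $B$ or $f$.

### 2.1 Approximation and Chain Distance

Following [BKS01], an approximation assigns to each input $x$ a set $C_{f,\epsilon}(x)\subseteq B$ of acceptable answers, which contains $f(x)$. Two inputs are *$\epsilon$-disjoint* if their sets are disjoint. Otherwise we call them *adjacent*. Every input is adjacent to itself.

**Definition 2.1 (Chain distance)** *The chain distance $\kappa(x,y)\in\{0,1,\dots,\infty\}$ is the distance between $x$ and $y$ in the adjacency graph on $A^n$. We write $D^L_\epsilon(f)$ for the least depth of a deterministic decision tree in which any two inputs that reach the same leaf have chain distance at most $L$.*

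When $(B,d)$ is a metric space we use additive approximation, $C_{f,\epsilon}(x)=\{v:d(v,f(x))\le\epsilon\}$. Then $\kappa(x,y)\le L$ implies $d(f(x),f(y))\le2L\epsilon$. Labeling each leaf by the value of $f$ at one of its inputs gives

$$D_{2L\epsilon}(f)\le D^L_\epsilon(f).\tag{1}$$

A set $I\subseteq[n]$ is *sensitive at $x$* if some input that agrees with $x$ outside $I$ is $\epsilon$-disjoint from $x$. The block sensitivity $\mathrm{bs}_\epsilon(f)$ is the largest number of pairwise disjoint sets that are sensitive at a single input.

### 2.2 Query Models

A randomized decision tree is a finitely supported distribution over deterministic trees. It *$(\epsilon,\delta)$-approximates* $f$ if, for every $x$, its output lies in $C_{f,\epsilon}(x)$ with probability at least $1-\delta$. The least possible expected number of queries, on the worst input, is $R^e_{\epsilon,\delta}(f)$. We always assume $0<\delta\le1/3$. The quantum query complexity with failure probability $1/3$ is $Q_\epsilon(f)$. We use three known facts.

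**Fact 2.2 ([BKS01], Theorem 3.2 and its proof)** *On input $x$, a tree that $(\epsilon,\delta)$-approximates $f$ queries any given set that is sensitive at $x$ with probability at least $1-2\delta$. Hence $\mathrm{bs}_\epsilon(f)\le3R^e_{\epsilon,\delta}(f)$.*

**Fact 2.3 ([BBBV97])** *For a quantum algorithm with at most $q$ queries and an input $x$, there are weights $w_i\ge0$ with $\sum_iw_i\le q$ such that, for every $z$, the final states on $x$ and $z$ have Euclidean distance at most $2\big(q\sum_{i:x_i\ne z_i}w_i\big)^{1/2}$.*

If the algorithm approximates $f$, its final states on $\epsilon$-disjoint inputs have distance at least $1/3$. So every set sensitive at $x$ has weight at least $1/(36q)$, and $\mathrm{bs}_\epsilon(f)\le36Q_\epsilon(f)^2$.

**Fact 2.4 ([BBC+01])** *Restrict each input position to at most two values, selected by a bit. The acceptance probability of an $m$-query quantum algorithm is then a multilinear polynomial of degree at most $2m$ in these bits.*

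### 2.3 Hybrids

Given inputs $x$ and $y$, let $N=\{i:x_i\ne y_i\}$. We identify a set $u\subseteq N$ with the *hybrid* input that agrees with $y$ on $u$ and with $x$ elsewhere. Thus $\emptyset$ is $x$, and $N$ is $y$. We write $S_j$ for the set of inputs within chain distance $j$ of $y$.

**Definition 2.5 (Compressibility)** *$f$ is $(L,s)$-compressible, at the given accuracy $\epsilon$, if for all $x$ and $y$ the set $S_L$ contains a hybrid $u$ with $|u|\le s$.*

In words, changing $s$ entries of any input suffices to reach any value of $f$, up to $L$ approximation steps.

## 3 A General Simulation via Block Sensitivity

In this section we show that compressibility yields deterministic algorithms. We then derive compressibility from block sensitivity alone.

**Theorem 3.1** *Let $b=\max\{1,\mathrm{bs}_\epsilon(f)\}$. Then $D^L_\epsilon(f)\le2b^3$ for some $L=O(b\log(b+1))$.*

The first lemma adapts the certificate arguments of [Nis91, BBC+01].

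**Lemma 3.2** *If $f$ is $(L,s)$-compressible and $\mathrm{bs}_\epsilon(f)\le b$, then $D_\epsilon^{2L+4}(f)\le2b^2s$.*

*Proof.* For each $x$, take a maximal family of pairwise disjoint sets of size at most $s$ that are sensitive at $x$. Its union $H(x)$ has size at most $bs$. We claim that

$$y\text{ agrees with }x\text{ on }H(x)\quad\Longrightarrow\quad\kappa(x,y)\le L+1.\tag{2}$$

Indeed, take a hybrid $u\in S_L$ with $|u|\le s$. The set $u$ misses $H(x)$, so by maximality it is not sensitive at $x$. The hybrid $u$ is therefore adjacent to $x$.

The algorithm works in rounds. While there are two inputs $y,y'$ consistent with the answers so far and with $\kappa(y,y')>2L+4$, it picks such a pair and queries $H(y)\cup H(y')$.

Let $x$ be the true input. In each round one member of the pair, say $y$, has $\kappa(x,y)>L+2$. Let $z$ agree with $y$ on $H(y)$ and with $x$ elsewhere. By (2), $\kappa(y,z)\le L+1$, so $z$ is $\epsilon$-disjoint from $x$. Since $y$ agrees with all earlier answers, $z$ differs from $x$ only in positions first queried in this round. Different rounds thus give disjoint sets that are sensitive at $x$. There are at most $b$ rounds, each with at most $2bs$ queries. □

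For a Boolean function, a minimal sensitive set has size at most $b$, because each of its elements is sensitive once the set is flipped. This fails for approximation, since many small changes can add up. Our substitute is a sunflower lemma whose bounds do not depend on the size of the ground set. Let $\mu_p$ be the distribution on subsets that includes each element independently with probability $p$.

**Lemma 3.3** *Let $r\ge2$ and $t\ge1$ be integers, and let $0<p\le1/(20r^2t)$. If a family $\mathcal F$ of subsets of $N$ has $\mu_p(\mathcal F)\ge2^{-t}$, then there are a set $K$ with $|K|\le t$ and members $v_1,\dots,v_r\supseteq K$ of $\mathcal F$, not necessarily distinct, such that the sets $v_j\setminus K$ are pairwise disjoint.*

*Proof.* Choose $K$ to maximize $2^{-|K|}\Pr_{u\sim\mu_p}(u\in\mathcal F\mid K\subseteq u)$. Comparison with the empty set shows that $|K|\le t$, and that this conditional probability $\alpha$ is at least $2^{-t}$.

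From now on the ground set is $N\setminus K$. Let $\nu$ be the distribution of $u\setminus K$, given $K\subseteq u$ and $u\in\mathcal F$. By maximality, each element belongs to a sample from $\nu$ with probability at most $2p$. Also, $\mathrm{KL}(\nu\|\mu_p)=\ln(1/\alpha)\le t$.

Generate $V\sim\nu$ one element at a time, using independent uniform variables $\xi_i\in[0,1]$. Put $i\in V$ if $\xi_i<P_i$, where $P_i$ is the conditional probability of including $i$ given the earlier choices. Set $a=8p$, $U=\{i:\xi_i<a\}$ and $W=V\setminus U$. For $P\ge8p$, the relative entropy of a $P$-biased bit from a $p$-biased bit is at least $P\ln(P/p)-P+p\ge P$. The chain rule therefore gives

$$E|W|=\sum_iE\max\{P_i-a,0\}\le\mathrm{KL}(\nu\|\mu_p)\le t.$$

Now draw disjoint sets $U_1,\dots,U_r$ by assigning the elements independently, each to $U_j$ with probability $a$ for every $j$. This is possible because $ra\le1$. Given these sets, draw $V_1,\dots,V_r$ independently, with $V_j$ distributed as $V$ given $U=U_j$. Each $V_j$ has distribution $\nu$. Put $W_j=V_j\setminus U_j$ and $\lambda=a/(1-a)\le9p$. For $j\ne k$,

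$$V_j\cap V_k\subseteq(W_j\cap U_k)\cup(U_j\cap W_k)\cup(W_j\cap W_k).$$

Given $U_j$ and $V_j$, an element outside $U_j$ lies in $U_k$ with probability $\lambda$. So each of the first two sets has expected size at most $\lambda t$.

For the third set, let $g_i(U)=\Pr(i\in W\mid U)$. The indicators of an element in $U_j$ and in $U_k$ have correlation $-\lambda$. Expanding $g_i$ in the orthonormal product basis of $\mu_a$ gives

$$\Pr(i\in W_j\cap W_k)=\sum_I(-\lambda)^{|I|}\hat g_i(I)^2\le(Eg_i)^2+\lambda Eg_i^2\le(2p+\lambda)Eg_i.$$

Summing over $i$ bounds the expected size of the third set by $(2p+\lambda)t$. Hence $E\sum_{j<k}|V_j\cap V_k|\le\binom r2\cdot29pt<1$. In some outcome the $V_j$ are pairwise disjoint, and we take $v_j=K\cup V_j$. □

*Proof of Theorem 3.1.* Fix $x$ and $y$, and put $p_j=(1-\frac1{2b})^j$. Draw a hybrid $u\sim\mu_{p_j}$, color its elements independently and uniformly with $2b$ colors, and delete a uniformly chosen color class. The result has distribution $\mu_{p_{j+1}}$. At most $b$ classes are sensitive at $u$, so given $u$, the result is adjacent to $u$ with probability at least $1/2$. By induction, $\mu_{p_j}(S_j)\ge2^{-j}$.

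Take $t=\lceil30b\ln(b+1)\rceil$ and $r=b+1$. Then $p_t\le r^{-15}\le1/(20r^2t)$. Apply Lemma 3.3 to the hybrids in $S_t$. The $b+1$ disjoint sets $v_j\setminus K$ cannot all be sensitive at $K$, so $K\in S_{t+1}$.

While $|K|>b$, some singleton in $K$ is not sensitive at $K$, and removing it costs one more step. Thus $f$ is $(2t+1,b)$-compressible, and Lemma 3.2 applies. □

## 4 Simulations of Randomized and Quantum Algorithms

Theorem 3.1 loses a factor of about $q$ in accuracy for randomized algorithms, and about $q^2$ for quantum algorithms. In this section we obtain the optimal factors.

**Theorem 4.1 (Main theorem)** *For every $f:A^n\to B$, every approximation of $f$, and every $q\ge1$:*

*(1) If $R^e_{\epsilon,\delta}(f)\le q$, then $D^L_\epsilon(f)=O(q^{7/2})$ for some $L=O\big(1+\sqrt{q/\ln(1/\delta)}\big)$.*

*(2) If $Q_\epsilon(f)\le q$, then $D^L_\epsilon(f)=O(q^6)$ for some $L=O(q)$.*

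**Theorem 4.2** *Let $f:A^n\to\mathbf R$. Suppose a randomized tree $T$ of depth $q\ge1$ satisfies $E(T(x)-f(x))^2\le\sigma^2$ for all $x$. Then for every $0<\gamma\le1$, a deterministic tree of depth $O(q^{7/2}/\gamma^2)$ approximates $f$ on every input to within*

$$\Big(\big(\tfrac\pi2+\gamma\big)\sqrt q+7\Big)\sigma.$$

By Lemma 3.2, the main task is to prove compressibility. Our strategy is to move a random hybrid from $y$ to $x$, taking each entry from $y$ with probability $\cos^2\theta$ as $\theta$ goes from $0$ to $\pi/2$. An algorithm with $q$ queries barely notices a change of order $1/\sqrt q$ in $\theta$, which suggests that $O(\sqrt q)$ steps suffice.

The difficulty is that $f$ need not be concentrated under these distributions. At each step, a constant fraction of the probability may move to inputs far from $y$. We use the algorithm itself to repair this. After each step we condition on a run which reports that the input is still close to $y$. This restores the lost probability and keeps the distribution a product, at the price of fixing $O(q)$ entries. When $\theta=\pi/2$, only the fixed entries can differ from $x$.

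A quantum run has no list of queried entries to fix. There we rotate a superposition of hybrids, and repair it by multiplying by an acceptance polynomial. The degree takes the place of the number of fixed entries.

### 4.1 Approximation Implies Testability

A *test for $S\subseteq A^n$* is an algorithm that accepts every input in $S$ with probability at least $7/8$, and accepts every input adjacent to no member of $S$ with probability at most $\delta^7$. In the quantum case we set $\delta=1/3$.

**Lemma 4.3** *Under either hypothesis of Theorem 4.1, there is an integer $m=O(q)$ such that every $S$ has a test, randomized or quantum respectively, that always makes at most $m$ queries.*

*Proof.* Run the approximation algorithm $141$ times, and accept if most outputs lie in $\bigcup_{z\in S}C_{f,\epsilon}(z)$. On both kinds of input, each run votes wrongly with probability at most $\delta$. Since $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$, the Chernoff bound gives an error probability of at most $(4\delta(1-\delta))^{141/2}\le\delta^7$.

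In the randomized case, also stop and reject if more than $m=\lceil16\cdot141q\rceil$ queries are needed. By Markov's inequality, this lowers the acceptance probability by at most $1/16$. □

### 4.2 Transcripts under Nearby Distributions

Fix $x$ and $y$. A *restriction* $\rho$ specifies, for some $|\rho|$ elements of $N$, whether they belong to the hybrid. Let $P_{\rho,\theta}$ be the distribution on hybrids that obeys $\rho$ and includes each remaining element independently with probability $\cos^2\theta$.

The *transcript* of a run consists of the deterministic tree chosen and the path followed. Conditioned on a transcript with at most $m$ queries, an input drawn from $P_{\rho,\theta}$ has distribution $P_{\rho',\theta}$, where $|\rho'|\le|\rho|+m$.

**Lemma 4.4** *Let $0<\theta<\pi/2$ and $0\le\theta'\le\pi/2$, and put*

$$\chi=\frac{2\,|\sin(\theta'-\theta)\sin(\theta'+\theta)|}{\sin2\theta}.$$

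*Let $\Pi$ and $\Pi'$ be the transcript distributions of a randomized tree of depth at most $m$ under $P_{\rho,\theta}$ and $P_{\rho,\theta'}$. Then:*

*(a) $\Pi(\mathcal E)\ge\Pi'(\mathcal E)^2e^{-m\chi^2}$ for every event $\mathcal E$.*

*(b) $|E_{\Pi'}g-E_\Pi g|\le\sqrt{(e^{m\chi^2}-1)\,\mathrm{Var}_\Pi\,g}$ for every real function $g$ of the transcript.*

*Proof.* With $p=\cos^2\theta$ and $p'=\cos^2\theta'$, we have $\chi^2=(p'-p)^2/(p(1-p))$. The likelihood ratio $Z=\Pi'/\Pi$ is a product with one factor for each unrestricted element of $N$ that is queried. Under $\Pi$, each factor has second moment $1+\chi^2$ given the preceding answers. Induction on the depth gives $E_\Pi Z^2\le(1+\chi^2)^m\le e^{m\chi^2}$. Now apply the Cauchy–Schwarz inequality to $E_\Pi(Z\mathbf 1_{\mathcal E})$ and to $E_\Pi\big((Z-1)(g-E_\Pi g)\big)$. □

### 4.3 Compression for Randomized Algorithms

**Lemma 4.5** *If $R^e_{\epsilon,\delta}(f)\le q$ and $q\ge1$, then $f$ is $(t,O(qt))$-compressible for some $t=O\big(1+\sqrt{q/\ln(1/\delta)}\big)$.*

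*Proof.* Fix $x$ and $y$. With $m$ as in Lemma 4.3, put $t=2+\lceil2\pi\sqrt{m/\ln(1/\delta)}\rceil$ and $\eta=\pi/(2t)$.

Let $\theta=j\eta$ with $1\le j\le t-1$, and let $\theta'=\theta\pm\eta$. Since $\sin2\theta\ge\sin\eta$, we have $|\sin(2\theta\pm\eta)|\le2\sin2\theta$. So $\chi\le4\eta$, and $m\chi^2\le\ln(1/\delta)$. Lemma 4.4(a) gives the following, for every restriction $\rho$.

(∗) For $1\le j\le t-1$, a test that accepts with probability at least $1/2$ under $P_{\rho,(j-1)\eta}$ or under $P_{\rho,(j+1)\eta}$ accepts with probability at least $\delta/4\ge\delta^3$ under $P_{\rho,j\eta}$.

We construct restrictions $\rho_0,\dots,\rho_{t-1}$ with

$$|\rho_j|\le jm\qquad\text{and}\qquad P_{\rho_j,j\eta}(S_j)\ge1-\delta^4.$$

The empty restriction serves as $\rho_0$, since at angle $0$ the hybrid is $y$.

Suppose $\rho_j$ is given and $j\le t-2$. The test for $S_j$ accepts with probability at least $\frac78(1-\delta^4)\ge\frac12$ under $P_{\rho_j,j\eta}$. Run it instead on an input from $P_{\rho_j,(j+1)\eta}$. By (∗), it accepts with probability at least $\delta^3$. The probability that it accepts and the input lies outside $S_{j+1}$ is at most $\delta^7$. Hence there is an accepting transcript, conditioned on which the input lies outside $S_{j+1}$ with probability at most $\delta^4$. This transcript defines $\rho_{j+1}$.

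Finally, let $\rho=\rho_{t-1}$. The distribution $P_{\rho,\pi/2}$ is supported on a single hybrid $u$, and $|u|\le tm$. The test for $\{u\}$ accepts $u$ with probability at least $7/8$. By (∗), it accepts with probability at least $\delta^3$ under $P_{\rho,(t-1)\eta}$. If $u$ were adjacent to no member of $S_{t-1}$, that probability would be at most $\delta^4+\delta^7<\delta^3$. So $u\in S_t$. □

### 4.4 Compression for Quantum Algorithms

**Lemma 4.6** *If $Q_\epsilon(f)\le q$ and $q\ge1$, then $f$ is $(O(q),O(q^2))$-compressible.*

*Proof.* Fix $x$ and $y$, and view hybrids as strings in $\{0,1\}^N$. Let $F_j(u)\in[0,1]$ be the probability that the test for $S_j$ accepts $u$. By Fact 2.4, $F_j$ has degree at most $k=2m$. It is at least $7/8$ on $S_j$, and at most $1/8$ outside $S_{j+1}$.

Regard $F_j$ as a diagonal operator on $(\mathbf R^2)^{\otimes N}$, whose basis vectors $|u\rangle$ are indexed by hybrids. Let $U_\theta$ apply to every tensor factor the rotation

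$$|1\rangle\mapsto\cos\theta\,|1\rangle+\sin\theta\,|0\rangle,\qquad|0\rangle\mapsto\cos\theta\,|0\rangle-\sin\theta\,|1\rangle.$$

Let $\mathcal V_h$ be the span of the basis vectors with at most $h$ zeros.

A monomial of $F_j$ acts as the identity on all but at most $k$ factors. The same is true after conjugation by $U_\theta$, and on each of those factors the matrix entries are then quadratic in $\cos\theta$ and $\sin\theta$. This has two consequences:

(i) $U_\theta^{-1}F_jU_\theta$ maps $\mathcal V_h$ into $\mathcal V_{h+k}$.

(ii) For every unit vector $\psi$, the function $a(\theta)=\langle U_\theta\psi,F_jU_\theta\psi\rangle$ is a trigonometric polynomial of degree at most $2k$ with values in $[0,1]$.

Bernstein's inequality states that a trigonometric polynomial of degree $r$ and supremum norm $M$ has derivative at most $rM$ in absolute value. Applied to $a-1/2$, it gives $|a'|\le k$.

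Put $t=\lceil4\pi k\rceil$ and $\eta=\pi/(2t)\le1/(8k)$. We construct unit vectors $\psi_0,\dots,\psi_t$ with

$$\psi_j\in U_{j\eta}\mathcal V_{jk}\qquad\text{and}\qquad\sum_{u\in S_j}\psi_j(u)^2\ge\frac34.$$

Start with $\psi_0=|1\cdots1\rangle$, which is the hybrid $y$. Given $\psi_j$, let $\phi=F_jU_\eta\psi_j$. By (i), $\phi\in U_{(j+1)\eta}\mathcal V_{(j+1)k}$. By (ii) with $\psi=\psi_j$,

$$\|\phi\|\ge a(\eta)\ge a(0)-\frac18\ge\frac34\cdot\frac78-\frac18>\frac12.$$

The part of $\phi$ outside $S_{j+1}$ has norm at most $1/8$. So $\psi_{j+1}=\phi/\|\phi\|$ has squared norm at most $1/16$ outside $S_{j+1}$, as required.

Up to sign, $U_{\pi/2}$ complements every bit. Hence $\psi_t$ is supported on hybrids with at most $tk$ ones. At least one of them lies in $S_t$. □

### 4.5 The Simulation

*Proof of Theorem 4.1.* For part (1), Lemma 4.5 gives $(t,s)$-compressibility with $s=O(q^{3/2})$, and Fact 2.2 gives $\mathrm{bs}_\epsilon(f)\le3q$. For part (2), Lemma 4.6 gives $t=O(q)$ and $s=O(q^2)$, and Fact 2.3 gives $\mathrm{bs}_\epsilon(f)\le36q^2$. In both cases, apply Lemma 3.2. □

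### 4.6 The Sharp Constant

*Proof of Theorem 4.2.* Put $F(x)=E\,T(x)$. Then $|F(x)-f(x)|\le\sigma$ and $\mathrm{Var}\,T(x)\le\sigma^2$. It suffices to prove the theorem with $O(\gamma)$ in place of $\gamma$ in the error bound. We first establish a numerical form of compressibility.

**Claim 4.7** *There are $s=O(q^{3/2}/\gamma^2)$ and $\Lambda=(1+O(\gamma))\pi\sigma\sqrt q+4\sigma$ such that, for all $x$ and $y$, some hybrid $u$ with $|u|\le s$ has $F(u)\ge F(y)-\Lambda$.*

*Proof.* Write $E_{\rho,\theta}$ and $\mathrm{Var}_{\rho,\theta}$ for moments under $P_{\rho,\theta}$. Start with the empty restriction and the angle $\theta_0=1/(2\sqrt q)$. With the same coins, the run on a random hybrid differs from the run on $y$ with probability at most $q\sin^2\theta_0\le1/4$. By Chebyshev's inequality, its output is therefore at least $F(y)-2\sigma$ with probability at least $1/2$. Conditioned on this event, $(T-F)^2$ has mean at most $2\sigma^2$. So some transcript defines a restriction $\rho$ with $|\rho|\le q$ and $E_{\rho,\theta_0}F\ge F(y)-4\sigma$.

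Divide $[\theta_0,\pi/2]$ into $O(\sqrt q/\gamma)$ intervals of equal length $\eta\le\gamma\theta_0$. Suppose that we hold a restriction $\rho$ at the left end $\theta$ of an interval. Since $(\sin v)/v$ decreases on $(0,\pi]$, the parameter of Lemma 4.4 for $\theta'=\theta+\eta$ satisfies

$$\chi\le2\eta\cdot\frac{2\theta+\eta}{2\theta}\le2\eta(1+\gamma).$$

Thus $q\chi^2\le4\gamma^2$, and $\beta:=\sqrt{e^{q\chi^2}-1}\le(1+O(\gamma))\,2\eta\sqrt q$.

Draw an input from $P_{\rho,\theta}$, and run $T$ on it $k=\lceil1/\gamma\rceil$ times independently. Conditioning on the transcripts gives a random restriction $\rho'$ with $|\rho'|\le|\rho|+kq$. The mean of $E_{\rho',\theta}F$ over $\rho'$ is $E_{\rho,\theta}F$. The average of the $k$ outputs is determined by the transcripts, and it estimates $F$ with mean square error at most $\sigma^2/k$. So the mean of $\mathrm{Var}_{\rho',\theta}F$ is at most $\gamma\sigma^2$.

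Apply Lemma 4.4(b) to the output of a fresh run of $T$. For each $\rho'$ it gives

$$E_{\rho',\theta+\eta}F\ge E_{\rho',\theta}F-\beta\sqrt{\sigma^2+\mathrm{Var}_{\rho',\theta}F}.$$

By averaging and Jensen's inequality, some $\rho'$ satisfies $E_{\rho',\theta+\eta}F\ge E_{\rho,\theta}F-\beta\sigma\sqrt{1+\gamma}$. We carry this restriction to the next interval.

The intervals have total length less than $\pi/2$, so these steps lose at most $(1+O(\gamma))\pi\sigma\sqrt q$ in all. At angle $\pi/2$ the distribution is supported on one hybrid. Its size is at most the number of fixed entries, which is $O(q^{3/2}/\gamma^2)$. □

By Chebyshev's inequality, $T$ $(2\sigma,1/4)$-approximates $F$, so $\mathrm{bs}_{2\sigma}(F)\le b:=3q$. Define $H(y)$ as in Lemma 3.2, for $F$ at accuracy $2\sigma$. Suppose $z$ agrees with $y$ on $H(y)$. The claim gives a hybrid of $y$ and $z$ that differs from $y$ in at most $s$ places and has $F$-value at least $F(z)-\Lambda$. By maximality, those places do not form a sensitive set at $y$. Hence

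$$F(z)\le F(y)+\Lambda+4\sigma.$$

The algorithm runs for $b+1$ rounds. In each round it picks an input $y$ that minimizes $F$ among the inputs consistent with the answers, and queries $H(y)$. If the true input $x$ has $F(x)>F(y)+\Lambda+8\sigma$, then overwriting $x$ by $y$ on $H(y)$ changes $F$ by more than $4\sigma$. The newly queried positions are then sensitive at $x$. This cannot happen in all $b+1$ rounds.

The minimum of $F$ over the consistent inputs never decreases. So, on each leaf, $F$ takes values in an interval of length $\Lambda+8\sigma$. The midpoint of this interval approximates $f$ to within $\Lambda/2+5\sigma$. The depth is at most $(b+1)bs=O(q^{7/2}/\gamma^2)$. □

## 5 Applications

In this section $B$ is a metric space and approximation is additive.

### 5.1 Lower Bounds for Arbitrary Functions

**Theorem 5.1** *There are absolute constants $c,C>0$ such that, for every $f$ and all $\Delta\ge C\epsilon>0$,*

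$$R^e_{\epsilon,\delta}(f)\ge c\min\Big\{\frac{\Delta^2}{\epsilon^2}\ln\frac1\delta,\ D_\Delta(f)^{2/7}\Big\},\qquad Q_\epsilon(f)\ge c\min\Big\{\frac\Delta\epsilon,\ D_\Delta(f)^{1/6}\Big\}.$$

*Proof.* We may assume $D_\Delta(f)\ge1$ and $C\ge2$. Then some two inputs are $\epsilon$-disjoint, so $R^e_{\epsilon,\delta}(f)\ge1/3$ and $Q_\epsilon(f)\ge1$. Apply Theorem 4.1 with $q=3R^e_{\epsilon,\delta}(f)$ or $q=Q_\epsilon(f)$. If $2L\epsilon\le\Delta$, then (1) gives the second term of the minimum. Otherwise $L>\Delta/(2\epsilon)$, which gives the first term when $C$ is large enough. □

**Corollary 5.2** *For any family of functions into metric spaces, one of the following holds.*

*(1) For every $\Delta>0$, $\sup_fD_\Delta(f)$ is finite.*

*(2) There is $c>0$ such that $\sup_fR^e_{\epsilon,\delta}(f)\ge c\,\epsilon^{-2}\ln(1/\delta)$ and $\sup_fQ_\epsilon(f)\ge c/\epsilon$, for all sufficiently small $\epsilon$ and all $\delta\le1/3$.*

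*Proof.* If (1) fails at some $\Delta$, apply Theorem 5.1 with that $\Delta$. □

### 5.2 Algorithms That Beat the Two Rates

**Theorem 5.3** *Let $K\ge1$ and $h(\epsilon)=K\epsilon^{-\alpha}$.*

*(1) If $0\le\alpha<2$ and $R^e_{\epsilon,1/3}(f)\le h(\epsilon)$ for all $0<\epsilon\le1$, then $D_\Delta(f)=O_\alpha\big(h(\Delta)^{7/(2-\alpha)}\big)$ for all $0<\Delta\le1$.*

*(2) If $0\le\alpha<1$ and $Q_\epsilon(f)\le h(\epsilon)$ for all $0<\epsilon\le1$, then $D_\Delta(f)=O_\alpha\big(h(\Delta)^{6/(1-\alpha)}\big)$ for all $0<\Delta\le1$.*

*Proof.* Let $C$ be a large constant. For part (1), put $q=(C^\alpha h(\Delta))^{2/(2-\alpha)}$ and $\epsilon=\Delta/(C\sqrt q)$. For part (2), put $q=(C^\alpha h(\Delta))^{1/(1-\alpha)}$ and $\epsilon=\Delta/(Cq)$. In both cases $h(\epsilon)=q$, and the $L$ of Theorem 4.1 satisfies $2L\epsilon\le\Delta$. Apply (1). □

### 5.3 Graph Parameters and Transitive Symmetry

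The Hellinger bound of [BKS01] requires invariance under all permutations of the entries. The next theorem needs only a transitive group. It therefore covers every graph parameter, with the graph given by its edge indicators, and every cyclically invariant function of a string.

**Theorem 5.4** *Let $f$ be invariant under a transitive group of permutations of $[n]$, and let $\omega$ be the diameter of its image. If $\omega\ge C\epsilon>0$ for a sufficiently large absolute constant $C$, then*

$$R^e_{\epsilon,\delta}(f)=\Omega\Big(\min\Big\{\frac{\omega^2}{\epsilon^2}\ln\frac1\delta,\ n^{2/5}\Big\}\Big),\qquad Q_\epsilon(f)=\Omega\Big(\min\Big\{\frac\omega\epsilon,\ n^{1/4}\Big\}\Big).$$

*Proof.* Let $x$ be a constant string. Some $y$ has $d(f(x),f(y))\ge\omega/2$, and so $\kappa(x,y)\ge\omega/(4\epsilon)$. Choose $q$ as in Theorem 5.1, and let $(L,s)$ be the parameters given by Lemma 4.5 or Lemma 4.6. If $L+1\ge\omega/(4\epsilon)$, we obtain the first term.

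Otherwise, the hybrid in $S_L$ is $\epsilon$-disjoint from $x$, so some set of size at most $s$ is sensitive at $x$. All its images under the group are then sensitive at $x$. A random image contains any given position with probability at most $s/n$. Averaging Fact 2.2 over the images gives $qs/n\ge1/3$, where $s=O(q^{3/2})$. Averaging Fact 2.3 gives $qs/n\ge1/(36q)$, where $s=O(q^2)$. These yield the second terms. □

The quantum term $n^{1/4}$ is optimal up to logarithmic factors, already for Boolean graph properties [SYZ04].

## 6 Tightness of the Bounds

We first show that the losses in accuracy are necessary, even if the deterministic algorithm may use any number of queries that does not grow with $n$.

**Proposition 6.1** *The mean $f$ of $n$ bits satisfies $R^e_{\epsilon,\delta}(f)=O(\epsilon^{-2}\ln(1/\delta))$, $Q_\epsilon(f)=O(1/\epsilon)$ and $\mathrm{bs}_\epsilon(f)\le1/(2\epsilon)$, while $D_{1/4}(f)\ge n/2$.*

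*Proof.* The first two bounds follow from Hoeffding's inequality and from amplitude estimation [BHMT02]. A sensitive set has more than $2\epsilon n$ elements. After fewer than $n/2$ queries, two consistent inputs have means that differ by more than $1/2$. □

Thus the order of $L$ is optimal in both parts of Theorem 4.1, and optimal up to a logarithm in Theorem 3.1. Also, Theorem 5.3 has no analogue at $\alpha=2$ and $\alpha=1$, respectively.

**Proposition 6.2** *In Theorem 4.2, $\pi/2$ cannot be replaced by a smaller constant, even if $7$ is replaced by any constant and the depth by any function of $q$ and $\gamma$.*

*Proof.* Fix a small $\tau>0$. Let $\varphi(p)$ be $\arcsin\sqrt p$ truncated to $[\tau,\pi/2-\tau]$, and let $f(x)=\varphi(p)$, where $p$ is the mean of the bits of $x$. Let $\hat p$ be the mean of $q$ independent samples, and output $\varphi(\hat p)$.

The event $|\hat p-p|>q^{-1/3}$ has probability $o(1/q)$. The derivative of $\varphi$ is $1/(2\sqrt{p(1-p)})$ on $J=(\sin^2\tau,\cos^2\tau)$, and $\varphi$ is constant on either side of $J$. Outside that event, the error is zero if $p$ is farther than $q^{-1/3}$ from $J$. Otherwise the error is at most $(1+o(1))|\hat p-p|/(2\sqrt{p(1-p)})$. So we may take $\sigma=(1+o(1))/(2\sqrt q)$, uniformly in $n$.

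After at most $n\sin^2\tau$ deterministic queries, both extreme values of $f$ remain possible. The deterministic error is then at least $\pi/4-\tau=(\pi/2-2\tau-o(1))\sigma\sqrt q$. □

The quantum factor is necessary even if the simulation may use randomness.

**Proposition 6.3** *There are functions $\Phi:\{0,1\}^n\to[-1,1]$ with $Q_\epsilon(\Phi)=O(1/\epsilon)$ for all $\epsilon$, and $R^e_{1/4,1/3}(\Phi)=\Omega(\sqrt n/\log n)$.*

*Proof.* Take the Forrelation value $\Phi$, which is defined on all inputs. Aaronson and Ambainis [AA18] give a one-query algorithm that accepts with probability $(1+\Phi)/2$, so amplitude estimation gives the upper bound. They also show that distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ takes $\Omega(\sqrt n/\log n)$ randomized queries. By Lemma 4.3, an approximation to within $1/4$ yields a test that does this. □

Finally, $f$ must be defined on all inputs. Under the promise that the mean is at most $1/3$ or at least $2/3$, the majority bit can be found with $O(1)$ randomized queries, but it needs $\Omega(n)$ deterministic queries.

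## 7 Related Work

For total Boolean functions, Nisan [Nis91] proved $D=O(R^3)$, and Beals et al. [BBC+01] proved $D\le\mathrm{bs}^3$ and $D=O(Q^6)$. The quantum bound has since been improved to $O(Q^4)$ [ABK+21], and Kothari [Kot26] has recently made progress on the randomized one. Goldreich, Goldwasser and Ron [GGR13] derandomize algorithms that have a single likely output on each input. All of these results correspond to $\epsilon=0$, where a chain of adjacent inputs accumulates no error. For general search problems the gap is unbounded [LNNW95], and Theorem 4.1 describes what can still be computed deterministically. Derandomization on average over the inputs, as in [BLT19], is a different question.

Our model and Fact 2.2 come from [BKS01]. Their Hellinger method reduces a symmetric problem to distinguishing two distributions from independent samples. It can give bounds that grow with $n$, for instance for the frequency moments, and it is not subsumed by ours. The classical and quantum lower bounds for the mean are due to Canetti, Even and Goldreich [CEG95] and to Nayak and Wu [NW99]. The latter also use derivative bounds for polynomials, after symmetrization. The averaging over the group in Theorem 5.4 follows [SYZ04].

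The largest possible gain from randomization is also studied in information-based complexity. Krieg, Novak and Ullrich [KNU24] bound it for linear operators on convex input classes. Krieg [Kri26] treats the supremum of a function from a convex, centrally symmetric class, where the largest gain lies between about $q^{3/2}$ and $q^2$. Those results increase the number of measurements by only a constant factor, and they rely on the structure of the problem. Ours allow a polynomial increase and apply to every function on a product domain.

Several of our tools are familiar. The choice of $K$ in Lemma 3.3 is the usual passage to a spread family, as in [ALWZ21], and the lemma is in the spirit of the junta theorem of Dinur and Friedgut [DF09]. Lemma 4.4(b) is the Hammersley–Chapman–Robbins inequality. Alternating small rotations with filtering, as in Lemma 4.6, resembles the quantum Zeno effect [MS77]. To our knowledge, the compression statements and the resulting simulations are new.

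## 8 Discussion and Open Problems

We have determined the loss in accuracy, but not the best number of deterministic queries. Boolean separations [ABB+17] show that the exponents $7/2$ and $6$ in Theorem 4.1 cannot go below $2$ and $4$. A first question is whether the hybrid in Lemma 4.5 can have size $O(q)$. That would give exponent $3$, and would replace $n^{2/5}$ by $\sqrt n$ in Theorem 5.4.

We do not know whether the logarithm in Theorem 3.1 is needed. For quantum algorithms, the sharp constant and the dependence on the failure probability remain open.

Finally, Theorem 5.1 gives the optimal dependence on $\epsilon$ and $\delta$ that is common to all deterministically hard functions. It is therefore tight for those that can be approximated at the Monte Carlo rate. It does not determine the complexity of harder non-symmetric functions, and that part of the question of [BKS01] remains open.
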